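# ONE HEAD SUFFICES: FROM LOCALLY CONSTANT ROUTING TO UNIVERSAL APPROXIMATION ON STAR-COVERABLE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network can be kept inside a non-convex or disconnected set by placing its output on a feasible segment of a ray from an interior anchor. The main theorem of the PRISM paper (Anonymous, 2026, Thm. 4.1) shows that such networks still approximate regular, piecewise continuous solution maps, uniformly away from a switching set. Its six-step proof refines the domain, builds a head for each piece and propagates explicit errors through the ray oracle. We give a short proof of the full theorem. Away from the switching set the correct anchor and segment are locally constant, so one continuous target serves the whole domain. A single use of classical universal approximation and a convergent subsequence finish the argument. The proof also shows that one head per anchor is enough and that two of the regularity hypotheses are unnecessary.

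## 1 INTRODUCTION

A hard-routed ray network is discontinuous in its own raw outputs. A small change of direction can create or remove a feasible segment, and a small change of logits can move the prediction to another component. Accurate raw outputs therefore need not give an accurate solution. Anonymous (2026), henceforth *the PRISM paper*, deals with this one region at a time. We ask how much of that construction the theorem needs.

The regions can be treated together. Once a neighbourhood of the switching set is removed, what remains is a compact set on which the target's anchor and segment number are locally constant. Locally constant functions are continuous, so the routing decision and the ray coordinates form one continuous function that a network can fit. The decoding has to behave well only near the values of that function, and compactness makes this behaviour uniform.

**Contributions.** **(i) A shorter proof.** We prove the approximation theorem without region refinement, head allocation, extension of local targets or moduli of continuity (Thm. 4.1, App. A.1). The only result we cite is the classical density theorem for unconstrained networks, which the original proof also uses. **(ii) A stronger statement.** Any number $M\ge1$ of heads works. Segments may degenerate to points, and piecewise constancy of the segment number need not be assumed. **(iii) The variants.** The same argument covers moving feasible sets and partial covers (Cor. A.1).

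## 2 RELATED WORK

**Lift, approximate, decode.** The usual way to prove universality under constraints is to lift the target to raw outputs and approximate the lift. Kratsios & Bilokopytov (2020) develop this for continuous read-outs with a section, and Bekele & D'Oria (2026) state it for continuous feasible liftings. For convex sets, Schneider & Kuhn (2026) and Lin et al. (2026) first move the target into the interior and then invert the feasibility layer. We follow the same general plan, but cannot rely on a continuous read-out or a convex set. None of these results is used below.

**Ray coordinates, and the difference from the original proof.** RAYEN (Tordesillas et al., 2023) and HoP (Deng et al., 2025) use rays from one anchor in convex and star-shaped sets, respectively. PRISM adds routing over anchors and segments, and its App. A.1 is the only earlier proof of the theorem that we know. From that proof we keep the polar description of the target, the piecewise constant target logits and the feasibility observation. Its Step 1 also remarks that regions with disjoint supports can share a head, although the argument goes on to use one head per region. We start from complete sharing. Our other two devices are classical: additive smoothing of a logit, as in the empirical logit of statistics (Anscombe, 1956), and the subsequence test for uniform convergence on a compact set.

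## 3 METHOD

**Problem setting.** We recall the model of the PRISM paper. Let $\mathcal X\subset\mathbb R^p$ and $Y\subset\mathbb R^d$ be compact. Let $V$ be the direction space of $\operatorname{aff}(Y)$ and $\mathbb S$ its unit sphere. We assume $V\ne\{0\}$, since otherwise $Y$ is a point. Fix anchors $a_1,\dots,a_A\in\operatorname{relint}(Y)$.

**Definition 3.1 (Segments and star covers).** For $v\in\mathbb S$ put $T_i(v):=\{t\ge0:a_i+tv\in Y\}$. As in the PRISM paper, this set is taken to be a finite union of closed intervals. Its components, single points included, are the *segments*
$$[\underline t_{i,s}(v),\overline t_{i,s}(v)],\qquad s=1,2,\dots,$$
listed from left to right. The set $\operatorname{Star}_K(a_i)$ consists of all $a_i+tv$ with $t$ in one of the first $K$ segments of $T_i(v)$. The anchors form an *$(A,K)$-star cover* if $Y=\bigcup_i\operatorname{Star}_K(a_i)$.

### 3.1 Ray Coordinates and Routing

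At an instance $x$, the network produces a raw output $o_i(x;\theta)$ for each anchor $i$. For each of $M$ heads, this output contains a vector $w\in\mathbb R^d$, a scalar $\varphi$ and logits $\ell_1,\dots,\ell_K$.

The head points in direction $v=\mathsf N(w):=P_Vw/\|P_Vw\|$, where $P_V$ is the orthogonal projector onto $V$. A fixed vector of $\mathbb S$ is used when $P_Vw=0$. Thus $\mathsf N$ fixes every point of $\mathbb S$ and is continuous at each such point.

For head $m$ of anchor $i$ and $s\le K$, the *slot* $(i,m,s)$ is *valid* if $T_i(v)$ has an $s$-th segment. A valid slot has logit $\ell_s$ and candidate
$$a_i+\Big(\underline t_{i,s}(v)+\sigma(\varphi)\big(\overline t_{i,s}(v)-\underline t_{i,s}(v)\big)\Big)v,\qquad \sigma(\varphi):=\frac1{1+e^{-\varphi}}.\tag{1}$$
The endpoints come from a parameter-free oracle. The prediction $y(x;\theta)$ is the candidate of a valid slot with the largest logit. Ties may be broken in any way.

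### 3.2 The Shared Network

We use the classical density theorem in the following form. *For a continuous non-polynomial activation, one-hidden-layer networks of unrestricted width are uniformly dense in $C(Q,\mathbb R^q)$ for every compact subset $Q$ of a Euclidean space* (Leshno et al., 1993; Hornik, 1991, for bounded activations). It gives the only property of the network that we need:

> **(UA)** For every compact $C\subseteq\mathcal X$, all continuous $g_1,\dots,g_A:C\to\mathbb R^{M(d+1+K)}$ and every $\delta>0$, some $\theta$ satisfies $\|o_i(x;\theta)-g_i(x)\|\le\delta$ for all $i$ and all $x\in C$.

Both PRISM architectures have this property, already with identity encoders.

- With *slot-indexed heads*, a network of $x$ has one output block per anchor. Apply density to $(g_1,\dots,g_A)$ on $C$.
- With *coordinate descriptors*, one network is evaluated at each pair $(x,a_i)$. Apply density to $(x,a_i)\mapsto g_i(x)$ on the union of the disjoint compact sets $\{(x,a_i):x\in C\}$.

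Here the anchors are taken to be distinct. This loses nothing, because a repeated anchor given the same raw output only duplicates slots.

## 4 THEORY

**Notation.** Boundaries and interiors of subsets of $\mathcal X$ are relative to $\mathcal X$, and $\operatorname{dist}(x,\emptyset)=\infty$. For a target $y^\star:\mathcal X\to Y$, the hypotheses of the PRISM paper are as follows.

**(R1)** Each anchor $i$ has a closed set $N_i\subset\mathbb S$ with empty interior. Off $N_i$, the number of segments of $T_i(v)$ is locally constant, their endpoints are continuous in $v$, and their lengths are positive.

**(R2)** $\mathcal X$ is a finite union of regions $\mathcal X_j$, on each of which $y^\star$ is continuous. Each region has an anchor index $k_j$ such that $y^\star(\overline{\mathcal X_j})\subseteq\operatorname{Star}_K(a_{k_j})$ and $\inf_{\mathcal X_j}\|y^\star-a_{k_j}\|>0$.

**(R3)** Apart from a closed set $Z_j$ with empty interior, the segment number of $y^\star$ is constant on each piece of a finite subdivision of $\mathcal X_j$. The set
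$$E_j:=\{x\in\mathcal X_j:\mathsf N(y^\star(x)-a_{k_j})\in N_{k_j}\}$$
is also closed with empty interior.

The original switching set is $S:=\bigcup_j(\partial\mathcal X_j\cup Z_j\cup E_j)$. We need only its subset
$$S_0:=\bigcup_j(\partial\mathcal X_j\cup E_j).$$

**Theorem 4.1 (Universal approximation with any number of heads).** *Let the anchors form an $(A,K)$-star cover of $Y$, and assume (R1)–(R3). For every $M\ge1$ and all $\varepsilon,\eta>0$, there are parameters $\theta$ such that $y(x;\theta)\in Y$ for every $x\in\mathcal X$, and*
$$\|y(x;\theta)-y^\star(x)\|\le\varepsilon\qquad\text{whenever }\operatorname{dist}(x,S_0)\ge\eta.$$
(Proof: App. A.1.)

The original theorem takes $M$ to be the largest number of refined regions assigned to one anchor, and asserts accuracy outside the $\eta$-neighbourhood of $S$. Since $M$ is arbitrary here and $S_0\subseteq S$, it is a special case.

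**Parametric and partial covers.** The proof extends to feasible sets that move with $x$, and to anchors that reach the target only on part of $\mathcal X$ (Cor. A.1). This recovers Cor. A.2 and Lem. A.3 of the PRISM paper. The latter is the approximation result behind its expected-gap bound.

## 5 DISCUSSION AND LIMITATIONS

**What is removed.** Tab. 1 matches the original steps with their replacements.

Table 1: **The two proofs.** Step numbers on the left refer to App. A.1 of the PRISM paper.

| Original proof | This proof |
|---|---|
| Refine the regions and allocate heads (Step 1) | One compact set, and the same ray coordinates for every head |
| Divide by the segment length and bound it below (Step 2) | One padded logit, defined also for segments of length zero |
| Extend and approximate each regional target, then approximate the gate (Steps 3, 5) | One use of (UA) |
| Bound the normalisation error, choose moduli on compact neighbourhoods, telescope (Steps 3, 4) | One convergent subsequence |
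| Feasibility (Step 6) | The same observation, using only $a_i\in Y$ |

**Limitations.** The original proof contains an explicit inequality relating raw error to output error through a modulus of continuity. That inequality is not part of the theorem, and our argument does not produce it. Neither proof bounds the network width. Extra heads may still help training, on which we prove nothing. The separation theorem and the held-out coverage bound of the PRISM paper are independent results that we do not revisit.

**Conclusion.** Away from the switching set, routing is a continuous function of the instance. Fitting it together with the ray coordinates proves universality with a single head per anchor.

## A PROOFS

### A.1 Proof of Theorem 4.1

Feasibility holds for all $\theta$ and $x$. Each slot $(i,m,1)$ is valid because $0\in T_i(v)$, and every candidate (1) lies in $Y$. It remains to prove accuracy on the compact set
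$$C:=\{x\in\mathcal X:\operatorname{dist}(x,S_0)\ge\eta\}.$$

**Step 1 (locally constant routing).** For $x\in C$, take the first $j$ with $x\in\mathcal X_j$ and put $k(x):=k_j$. By (R2),
$$y^\star(x)=a_{k(x)}+r(x)v(x),\qquad r(x)>0,\quad v(x)\in\mathbb S,$$
and $r(x)$ lies in a segment $[\alpha(x),\beta(x)]$ of this ray, with number $s(x)\le K$.

Since $C$ misses every $\partial\mathcal X_j$, the indices $j$ and $k$ are locally constant on $C$. Hence $y^\star$, $r$ and $v$ are continuous on $C$.

Since $C$ misses every $E_j$, we have $v(x)\notin N_{k(x)}$. By (R1), near $x$ the target's ray has a fixed number of segments, with continuous endpoints. At $x$, the radius $r$ has positive distance from every segment other than number $s(x)$, so the same holds nearby. Thus $s$ is locally constant on $C$, and $\alpha,\beta$ are continuous.

**Step 2 (one padded target).** For $n\ge3$, define a continuous function on $C$ by
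$$\varphi_n:=\log\frac{r-\alpha+1/n}{\beta-r+1/n}.$$
Then $\sigma(\varphi_n)=(r-\alpha+1/n)/(\beta-\alpha+2/n)$ is the relative position of $r$ in the padded segment $[\alpha-1/n,\beta+1/n]$. Rearranging gives
$$\big|\alpha+\sigma(\varphi_n)(\beta-\alpha)-r\big|=\frac{|1-2\sigma(\varphi_n)|}{n}\le\frac1n.\tag{2}$$
By (UA), choose $\theta_n$ so that, throughout $C$, every head of every anchor $i$ is within $1/n$ of the target
$$w=v(x),\qquad\varphi=\varphi_n(x),\qquad\ell_{s'}=\mathbf 1\{(i,s')=(k(x),s(x))\}\quad(1\le s'\le K),$$
which is continuous by Step 1.

**Step 3 (passage to the limit).** Suppose that every $\theta_n$ has error greater than $\varepsilon$ at some $x_n\in C$. Pass to a subsequence with $x_n\to x\in C$, and write $k=k(x)$ and $s=s(x)$. For large $n$ we have $k(x_n)=k$ and $s(x_n)=s$.

At $(x_n;\theta_n)$, the direction of every head tends to $v(x)\notin N_k$. By (R1), the slots $(k,m,s)$ are therefore valid for large $n$. Their logits are at least $2/3$ and all others are at most $1/3$, so one of them is selected.

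By (R1) again, the endpoints of the selected segment tend to $\alpha(x)$ and $\beta(x)$, as do $\alpha(x_n)$ and $\beta(x_n)$. The selected sigmoid value is within $1/n$ of $\sigma(\varphi_n(x_n))$, since $\sigma$ is 1-Lipschitz. By (2), the selected radius is thus $r(x_n)+o(1)$, and
$$y(x_n;\theta_n)\longrightarrow a_k+r(x)v(x)=y^\star(x).$$
But $y^\star(x_n)\to y^\star(x)$ too, contradicting the choice of $x_n$. Hence some $\theta_n$ has error at most $\varepsilon$ on all of $C$. □

**Remarks.** *Unused hypotheses.* The proof never uses positive segment length, the subdivision in (R3), the empty-interior conditions, or coverage of points outside the range of $y^\star$.

*Certified oracles.* An oracle that returns a nonempty list of feasible intervals, not necessarily maximal, still gives feasibility. The accuracy proof is unchanged if the returned intervals are disjoint and the hypotheses, including the definition of $\operatorname{Star}_K$, are read for those intervals. Some such condition is necessary for any proof, since otherwise the oracle could omit a neighbourhood of the target.

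### A.2 Parametric and Partial Covers

**Corollary A.1.** *Theorem 4.1 remains true under either or both of the following changes.*

***(i) Moving geometry.*** *Replace $Y$ by compact sets $\mathcal Y_x$ with a common direction space $V$, and the anchors by continuous maps $a_i(x)\in\operatorname{relint}(\mathcal Y_x)$. Read (R1) jointly in $(x,v)$, off closed sets $N_i\subset\mathcal X\times\mathbb S$. Read (R2) and (R3) with the moving anchors and with*
$$E_j=\{x\in\mathcal X_j:(x,\mathsf N(y^\star(x)-a_{k_j}(x)))\in N_{k_j}\}.$$
*Use any architecture satisfying (UA). Feasibility now means $y(x;\theta)\in\mathcal Y_x$.*

***(ii) Partial cover.*** *Drop the star-cover assumption, and let the regions cover only a subset $G=\bigcup_j\mathcal X_j$ of $\mathcal X$. Accuracy is then asserted for $x\in G$ with $\operatorname{dist}(x,S_0)\ge\eta$, and feasibility for all $x\in\mathcal X$.*

In (i), slot-indexed heads always satisfy (UA). Coordinate descriptors satisfy it when the anchor maps never coincide, because their graphs over $C$ are then disjoint compact sets.

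**Proof.** For (i), repeat App. A.1 with $a_i(x)$ in place of $a_i$, applying (R1) at the pair $(x,v(x))$ in Steps 1 and 3. Continuity of the anchors gives continuity of $r$ and $v$ in Step 1, and gives $a_k(x_n)\to a_k(x)$ in Step 3.

For (ii), take $C:=\{x\in G:\operatorname{dist}(x,S_0)\ge\eta\}$. A limit point of $C$ has distance at least $\eta$ from $S_0$ and lies in some $\overline{\mathcal X_j}$. It is not in $\partial\mathcal X_j$, so it belongs to $\mathcal X_j$ and hence to $C$. Thus $C$ is compact, and Steps 1–3 apply as written. The feasibility argument does not involve the target, so it holds on all of $\mathcal X$. □
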